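# The Linear Minimization Cost of Dimension-Free Sample Complexity in Nonsmooth Stochastic Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to a linear minimization oracle (LMO) are needed to solve nonsmooth stochastic convex-concave problems from a number of samples that does not grow with the dimension. Suppose the payoff is $G$-Lipschitz, the subgradient noise is $\sigma$-subgaussian, and the feasible set has radius $R$ and Gaussian width at most $W$. We give an algorithm that reaches strong saddle gap $\epsilon$ with the optimal $O((G^2R^2+\sigma^2W^2)/\epsilon^2)$ samples and $\widetilde O(\min\{G^2W^2/\epsilon^2,\ G^4R^4/\epsilon^4\})$ LMO calls. This number of calls is a *sharp threshold* up to logarithms. Below it, every randomized algorithm needs a number of samples linear in the dimension, even for convex minimization and even with queries outside the feasible set. Together, these results give the dimension-free minimax error for every pair of sample and LMO budgets. They also show that, under high-dimensional noise, replacing projections by LMO calls can have a polynomial statistical cost.

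## 1 Introduction

Projection-free methods are typically applied to sets that are much smaller than the Euclidean balls enclosing them, such as nuclear-norm balls and combinatorial polytopes. The same smallness lets statistical procedures succeed on these sets with far fewer samples than dimensions. We ask whether the two benefits can be obtained together for the problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\tag{1}$$

where $f$ is nonsmooth, convex-concave, and observed through stochastic subgradients $g$.

Giang-Tran and Shafiee [1] showed that $T$ samples and $T$ LMO calls give gap $O(R\sqrt{\mathbb E\|g\|^2/T})$, as projected subgradient methods do. They concluded that giving up projections need not cost statistical efficiency. That comparison measures noise by its second moment. If each of the $d$ coordinates carries noise of size $\sigma$, the bound contains the term $\sigma R\sqrt{d/T}$. One would like to replace $R\sqrt d$ by the Gaussian width of the feasible set. The width is at most $R\sqrt{2\log M}$ for a polytope with $M$ vertices, and at most $2Rd^{1/4}$ for a nuclear-norm ball of square matrices.

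We find the number of LMO calls that this replacement requires. For every $\sigma>0$, the best gap that $T$ samples and $N$ LMO calls can guarantee in all dimensions is

$$\frac{GR+\sigma W}{\sqrt T}+\min\left\{\frac{GW}{\sqrt N},\ \frac{GR}{N^{1/4}}\right\},\tag{2}$$

up to logarithms of $N$, whenever this is below the trivial value $GR$.

### 1.1 Contributions

⋄ We give an algorithm with optimal, dimension-free sample complexity and $\widetilde O(\min\{G^2W^2/\epsilon^2,\ G^4R^4/\epsilon^4\})$ LMO calls (Theorem 1). It needs no mirror map, and it covers the LMO-LMO, LMO-PO and PO-LMO configurations of [1], where PO denotes a projection oracle.

⋄ We prove that any randomized algorithm with substantially fewer LMO calls needs a number of samples linear in $d$ (Theorem 2). The proof assumes nothing about spans or convex hulls, allows infeasible queries, and works in dimension polynomial in $1/\epsilon$.

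⋄ We deduce the minimax rate (2) (Theorem 3). This settles, up to logarithms, when one LMO call per sample is statistically efficient. It is efficient when $\sigma\ge G$. For smaller positive $\sigma$, the best rate can be $T^{-1/4}$, while one projection per sample gives $T^{-1/2}$.

### 1.2 Related Works

**Nonsmooth Projection-Free Methods.** Thekumparampil et al. [2] and Asgari and Neely [3] obtained $O(\epsilon^{-2})$ subgradient and LMO calls for minimization, and [1] did so for saddle points. Like us, they query an enclosing set. Under our noise model, their sample bounds contain $\sigma^2dR^2/\epsilon^2$. Halbey, Welzel and Pokutta [4] obtain logarithmic dependence on $\epsilon$ with exact subgradients and $\widetilde O(d^2)$ LMO calls.

**Geometry-Dependent Sample Complexity.** Stochastic mirror descent [5] adapts to the geometry of the problem through a proximal oracle. Talwar, Thakurta and Zhang [6] bound its error under Gaussian noise by a Gaussian width times a factor depending on the mirror map. They also analyze a noisy Frank–Wolfe method for smooth losses. Our statistical analysis combines dual averaging [7], Gaussian smoothing of a potential [8], random playout [9], and van Handel's comparison theorem [10].

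**Algorithmic Tools.** Hazan and Minasyan [11] estimate a smoothed leader by sampling. We estimate its increments along a binary tree, in the spirit of [12]. We keep the increments small by a multiscale variant of Lookahead [13], a method applied to games in [14]. Our projection subroutine is a center-of-gravity method [15]. Its analysis treats the divergence of a projection as an effective dimension, as in [16].

**Lower Bound Complexities.** Lan [17] and [1] prove that $\Omega(\epsilon^{-2})$ LMO calls are necessary. Sinha [18], Weibel et al. [19] and Aggarwal [20] prove $T^{3/4}$ lower bounds on regret, using changing losses and the requirement that every play be feasible. Our construction also proceeds in phases, but it has one fixed objective, permits infeasible queries, and has a prescribed Gaussian width. It borrows the offset chain of [21] and the exchangeability argument of the sampling lemma [22].

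### 1.3 Notation and Outline

All norms are Euclidean unless marked otherwise, and $\zeta$ is a standard Gaussian vector. For a compact convex set $K$, the point $\operatorname{LMO}_K(q)$ minimizes $\langle q,\cdot\rangle$ over $K$, and $\operatorname{PO}_K$ is the projection onto $K$. We write

$$S_K(q)=\max_{a\in K}\langle q,a\rangle,\qquad w(K)=\mathbb E S_K(\zeta),\qquad \phi_K(q)=\max_{a\in K}\left\{\langle q,a\rangle-\tfrac12\|a\|^2\right\}.$$

Here $w(K)$ is the Gaussian width. The function $\phi_K$ is convex and $1$-smooth, with gradient $\operatorname{PO}_K$.

Section 2 describes the algorithms, Section 3 gives their guarantee, and Section 4 gives the lower bounds. All proofs are in Appendix A.

## 2 Proposed Algorithms

Let $\mathcal Z=\mathcal X\times\mathcal Y$. As in [1], we are given a compact convex enclosing set $\overline{\mathcal Z}=\overline{\mathcal X}\times\overline{\mathcal Y}\supseteq\mathcal Z$, onto which we can project for free.

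**Assumption 1.** There are known constants $G>0$ and $W\ge R>0$ such that:

(i) $\mathcal Z$ is compact and convex, $\|z\|\le R$ on $\mathcal Z$, and $w(\mathcal Z)\le W$;

(ii) $f$ is convex-concave and $G$-Lipschitz on $\overline{\mathcal Z}$.

**Assumption 2.** At $(x,y)\in\overline{\mathcal Z}$, the oracle $\mathcal O_f$ uses fresh randomness to return $g=h+\xi$, where:

(i) $\mathbb Eh\in\partial_xf(x,y)\times\partial_y(-f)(x,y)$ and $\mathbb E\|h\|^2\le G^2$;

(ii) $\xi$ is $\sigma$-subgaussian for a known $\sigma$, meaning $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

Only the sum $g$ is observed. Its two parts may be dependent, and their laws may vary with the query. The case $\sigma=0$ is the oracle of [1]. For a $1$-Lipschitz loss of a linear predictor with standard Gaussian features, $G$ and $\sigma$ are constants, while $\mathbb E\|g\|^2$ can equal $d$.

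We use the following result.

**Lemma 1** (van Handel [10, Theorem 1.1]). There is a universal constant $c_0$ such that $\mathbb E\psi(\xi)\le\mathbb E\psi(c_0\sigma\zeta)$ for every $\sigma$-subgaussian vector $\xi$ and every convex $\psi:\mathbb R^d\to\mathbb R$.

A feasible random output $\bar z$ is evaluated by the *strong saddle gap*

$$\mathsf{Gap}(\bar z)=\mathbb E\,\mathcal E(\bar z),\qquad \mathcal E(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$

One LMO call means one call to each factor that is accessed through an LMO.

**The outer method.** We maintain a weighted sum $\theta_t$ of negative subgradients and a smoothing level $s_t$. The ideal query is

$$m_t=\mathbb E_\zeta\operatorname{PO}_{\mathcal Z}(\theta_t+s_t\zeta).$$

Over $n$ iterations, estimating each $m_t$ separately to the required accuracy would take about $n^2$ projections. We reduce this to $O(n\log^2n)$ by estimating increments and damping the motion of $\theta_t$ at every dyadic time scale.

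Let $n=2^L\ge2$. For $t\ge1$, let $\nu(t)$ be the largest power of two dividing $t$, and put $p(t)=t-\nu(t)$. Set $\nu(0)=n$ and

$$\eta=\frac{R}{G\sqrt n},\quad \tau=\frac{R^2}{W},\quad \kappa=\frac1{2L},\quad \delta=\frac{R}{L\sqrt n},\quad b=\max\left\{1,\left\lceil\frac{2c_0^2\sigma^2W^2}{G^2R^2}\right\rceil\right\}.$$

Consider the Markov chain that starts at $n$ and stops at $0$. From $t$ it moves to $p(t)$ with probability $\kappa$, and to $t-1$ otherwise. Let $\pi_t$ be the probability that it visits $t$. Our averaging weights are $\omega_t=(1-\kappa)\pi_{t+1}$, with sum $\bar\omega=\sum_{t=0}^{n-1}\omega_t$.

Below, $\widetilde{\operatorname{PO}}(q)$ is a point of $\mathcal Z$ within distance $\delta$ of $\operatorname{PO}_{\mathcal Z}(q)$.

> **Algorithm 1: Damped smoothed dual averaging**
>
> Initialize $\theta_0=0$ and $s_0=2\tau$. For $t=0,\dots,n-1$:
>
> 1. Draw $B_t=L\nu(t)$ fresh standard Gaussian vectors $\zeta_{t,i}$, and set $z_{t,i}=\widetilde{\operatorname{PO}}(\theta_t+s_t\zeta_{t,i})$.
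> 2. If $t=0$, set $\hat m_0=B_0^{-1}\sum_i z_{0,i}$. Otherwise set
> $$\hat m_t=\hat m_{p(t)}+\frac1{B_t}\sum_i\left[z_{t,i}-\widetilde{\operatorname{PO}}(\theta_{p(t)}+s_{p(t)}\zeta_{t,i})\right].$$
> 3. Set $v_t=\operatorname{PO}_{\overline{\mathcal Z}}(\hat m_t)$, and let $g_t$ be the average of $b$ calls to $\mathcal O_f(v_t)$.
> 4. Set
> $$(\theta_{t+1},s_{t+1})=(1-\kappa)(\theta_t-\eta g_t,\ s_t-\tau/n)+\kappa(\theta_{p(t+1)},s_{p(t+1)}).$$
>
> Return $\bar z=\bar\omega^{-1}\sum_{t=0}^{n-1}\omega_tz_{t,1}$.

By induction, $(2-t/n)\tau\le s_t\le2\tau$. Let $\bar g_t$ be the mean of $g_t$ conditional on everything before its oracle calls. Define

$$V_t=\mathbb E_\zeta\left\|\operatorname{PO}_{\mathcal Z}(\theta_t+s_t\zeta)-\operatorname{PO}_{\mathcal Z}(\theta_{p(t)}+s_{p(t)}\zeta)\right\|^2,\qquad \mathcal V=\sum_{t=1}^{n-1}\mathbb EV_t,$$

and

$$\mathrm{Reg}=\max_{z\in\mathcal Z}\sum_{t=0}^{n-1}\omega_t\langle\bar g_t,m_t-z\rangle.$$

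The next two propositions contain the main mechanism. Damping subtracts a multiple of $\mathcal V$ from the regret bound, while the estimation error grows only like $\sqrt{\mathcal V}$.

**Proposition 1.** Under Assumptions 1 and 2,

$$\eta\,\mathbb E\,\mathrm{Reg}\le6R^2-\frac{\mathcal V}{8L}.$$

**Proposition 2.** Under Assumptions 1 and 2,

$$\sum_{t=0}^{n-1}\mathbb E\|v_t-m_t\|\le4R\sqrt n+\sqrt{n\mathcal V/L}.$$

**The projection subroutine.** Every input to $\widetilde{\operatorname{PO}}$ carries a fresh Gaussian perturbation, which makes it cheap to project. Fix a compact convex set $K\subset\mathbb R^d$ and a point $q$. For nonempty compact convex $P\subseteq K$ and $r>0$, define

$$H_P(\mu)=S_P(\mu)+\tfrac12\|q-\mu\|^2,\qquad \Psi_r(P)=-r^2\log\int\frac{e^{-H_P(\mu)/r^2}}{(2\pi r^2)^{d/2}}\,d\mu.$$

The minimum of $H_P$ is $\phi_P(q)$, attained at $q-\operatorname{PO}_P(q)$. The quantity $\Psi_r(P)$ is a soft version of this minimum.

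> **Algorithm 2: Projection by centroid cuts**
>
> Initialize $P=\{\operatorname{LMO}_K(-q)\}$. For $i=1,\dots,\lceil\log_2(8RW/\delta^2)\rceil$, set $r=2^{-i}R$ and repeat:
>
> 1. Let $\mu$ be the centroid of the density proportional to $e^{-H_P/r^2}$.
> 2. Set $a=\operatorname{LMO}_K(-\mu)$, so that $H_K(\mu)=\langle\mu,a\rangle+\frac12\|q-\mu\|^2$.
> 3. If $H_K(\mu)\le\Psi_r(P)+2r^2$, end phase $i$. Otherwise replace $P$ by $\operatorname{conv}(P\cup\{a\})$.
>
> Return $\operatorname{PO}_P(q)$.

**Proposition 3.** Suppose $\|a\|\le R$ on $K$, $w(K)\le W$, and $0<\delta\le R\le W$. Algorithm 2 returns a point of $K$ within distance $\delta$ of $\operatorname{PO}_K(q)$. If $q=q_0+s\zeta$ with $q_0$ fixed and $s>0$, its expected number of LMO calls is

$$O\left(\left(1+\frac Ws\right)\log^2\frac{8RW}{\delta^2}\right).$$

When $W^2/R^2\le n$, we implement $\widetilde{\operatorname{PO}}$ by Algorithm 2. Otherwise we apply the Frank–Wolfe method to $\frac12\|\cdot-q\|^2$. In a hybrid configuration, the subroutine is applied only to the LMO factor, and the other factor is projected exactly.

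## 3 Convergence Guarantees

Throughout, write $\Lambda=(GR/\epsilon)^2$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. In each of the LMO-LMO, LMO-PO and PO-LMO configurations, Algorithm 1 satisfies

$$\mathsf{Gap}(\bar z)\le\frac{160\,GR}{\sqrt n}.$$

Consequently, for $0<\epsilon\le GR$, it reaches gap $\epsilon$ with

$$O\left(\frac{G^2R^2+\sigma^2W^2}{\epsilon^2}\right)\text{ samples}\quad\text{and}\quad O\left(\Lambda\min\left\{\frac{W^2}{R^2},\Lambda\right\}\log^4(2\Lambda)\right)\text{ expected LMO calls}.$$

If both factors have projection oracles, $O(\Lambda\log^2(2\Lambda))$ projections replace the LMO calls.

For comparison, take enclosing sets of radius $O(R)$. The algorithms of [1] then use $O((G^2+\sigma^2d)R^2/\epsilon^2)$ calls to each oracle. When $\sigma$ is of order $G$, Theorem 1 improves both counts by a factor $dR^2/W^2$, up to logarithms.

Mini-batching reduces the LMO count of [1] to $O(\Lambda)$, but leaves its sample count linear in $d$. The next section shows that this dependence on $d$ is forced until the LMO budget nearly reaches that of Theorem 1.

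## 4 Lower Bounds

A *$(T,N)$-algorithm* is a randomized procedure given by measurable decision rules. It knows the dimensions, the enclosing set, and $G,R,W,\sigma$. On every instance satisfying Assumptions 1 and 2, it takes at most $T$ samples, makes at most $N$ LMO calls in expectation, and outputs a point of $\mathcal Z$.

The algorithm may query $\mathcal O_f$ anywhere in $\overline{\mathcal Z}$ and may use any LMO direction. In a hybrid configuration, its PO calls are free. As in [1], the tie-breaking rule of the LMO is part of the instance.

**Theorem 2.** There are universal constants $c>0$ and $C\ge1$ with the following property. Suppose

$$\sigma>0,\qquad \Lambda\ge C,\qquad W^2\ge CR^2\log\Lambda,\qquad d\ge C\Lambda^9.$$

If a $(T,N)$-algorithm has gap at most $\epsilon$ on every instance with an LMO factor in $\mathbb R^d$, then

$$N\ge c\,\Lambda\min\left\{\frac{W^2}{R^2\log\Lambda},\Lambda\right\}\qquad\text{or}\qquad T\ge c\min\left\{\frac{\sigma^2}{G^2},1\right\}\frac d{\Lambda^5}.$$

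This already holds for minimizing a piecewise linear convex function over a polytope, with additive Gaussian noise.

The hard polytope is generated by $J$ layers of atoms. Progress beyond a layer requires isolating a hidden direction. An algorithm can do so by averaging about $\Lambda$ atoms from that layer, or by taking a number of samples proportional to $d$. Each layer is larger than the next by a factor polynomial in $\Lambda$, which prevents even random LMO directions from skipping ahead. The squared width is therefore $O(R^2J\log\Lambda)$, while the number of calls needed is of order $J\Lambda$.

Let $\mathsf R(T,N)$ be the infimum, over $(T,N)$-algorithms, of the worst-case gap over instances of all dimensions.

**Theorem 3.** Let $\sigma>0$, $W\ge R$, $T\ge1$ and $N\ge2$. In each of the three configurations,

$$\mathsf R(T,N)=\widetilde\Theta\left(\min\left\{GR,\ \frac{GR+\sigma W}{\sqrt T}+\min\left\{\frac{GW}{\sqrt N},\frac{GR}{N^{1/4}}\right\}\right\}\right).$$

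Only universal constants and powers of $\log(2N)$ are hidden.

For example, take $N=T$, $W=RT^{1/4}$ and $0<\sigma\le GT^{-1/4}$. The optimal gap with LMOs is then $\widetilde\Theta(GR\,T^{-1/4})$. With the same numbers of samples and projections, Theorem 1 gives $\widetilde O(GR\,T^{-1/2})$.

The hypothesis $\sigma>0$ is essential. At $\sigma=0$, the method of [1] gives $O(GR/\sqrt{\min\{T,N\}})$ for every width.

We have not optimized the exponents $5$ and $9$ in Theorem 2. We also do not determine the exact sample complexity below the threshold in a fixed dimension.

## A Proofs

### A.1 Proof of Proposition 1

We first record the properties of the weights.

**Lemma A.1.** We have $\pi_t\ge1/2$ and $1/4\le\omega_t\le1$. If

$$A_t\le(1-\kappa)A_{t-1}+\kappa A_{p(t)}+d_t\qquad(1\le t\le n),$$

then $A_n\le A_0+\sum_{t=1}^n\pi_td_t$. The same statement holds with equalities for vector sequences.

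*Proof.* The chain misses $t$ only by moving from some $j$ to $p(j)$ with $p(j)<t<j$. For each of the $L$ values $\nu(j)\in\{2,4,\dots,n\}$, there is at most one such $j$. Hence $\pi_t\ge1-L\kappa=1/2$. The bounds on $\omega_t$ follow because $\kappa\le1/2$.

For the last claim, multiply the $t$-th inequality by $\pi_t$ and sum. The intermediate terms cancel, since $\pi_0=\pi_n=1$ and $\pi_j=\sum_{t>j}\pi_t\Pr(t\to j)$ for $j<n$. ∎

*Proof of Proposition 1.* Drop the subscript $\mathcal Z$ from $\phi$, $S$ and $\operatorname{PO}$, and put

$$\Phi(\theta,s)=\mathbb E_\zeta\phi(\theta+s\zeta),\qquad \Phi_t=\Phi(\theta_t,s_t).$$

The function $\Phi$ is convex and $1$-smooth in $\theta$, and $\nabla_\theta\Phi(\theta_t,s_t)=m_t$. It is convex and even in $s$, so it is nondecreasing for $s\ge0$.

*The subgradient step.* Write $g_t=h_t+\xi_t$ for the averaged parts of the oracle answers, and let $s'=s_t-\tau/n\ge\tau$. Let $\mathbb E_t$ condition on everything before these oracle calls. Then $\xi_t$ is conditionally $\sigma/\sqrt b$-subgaussian, and the choice of $b$ gives

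$$s_t^2-s'^2\ge\frac{2\tau^2}n\ge\frac{4c_0^2\eta^2\sigma^2}b.$$

By Lemma 1,

$$\mathbb E_t\Phi(\theta_t-2\eta\xi_t,s')\le\Phi\left(\theta_t,\sqrt{s'^2+4c_0^2\eta^2\sigma^2/b}\right)\le\Phi_t.$$

By monotonicity in $s$ and smoothness in $\theta$,

$$\mathbb E_t\Phi(\theta_t-2\eta h_t,s')\le\Phi_t-2\eta\langle\bar g_t,m_t\rangle+2\eta^2G^2.$$

Averaging these inequalities and using convexity yields

$$\mathbb E_t\Phi(\theta_t-\eta g_t,s')\le\Phi_t-\eta\langle\bar g_t,m_t\rangle+\eta^2G^2.\tag{A.1}$$

*The damping step.* Let $q=(1-\kappa)q'+\kappa q''$. Since $\phi$ is convex and $1$-smooth,

$$\begin{aligned}
\phi(q')&\ge\phi(q)+\langle\operatorname{PO}(q),q'-q\rangle,\\
\phi(q'')&\ge\phi(q)+\langle\operatorname{PO}(q),q''-q\rangle+\tfrac12\|\operatorname{PO}(q'')-\operatorname{PO}(q)\|^2.
\end{aligned}$$

Combine these with weights $1-\kappa$ and $\kappa$. Take $q'=\theta_t-\eta g_t+s'\zeta$ and $q''=\theta_{p(t+1)}+s_{p(t+1)}\zeta$, and average over $\zeta$. This gives

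$$\Phi_{t+1}\le(1-\kappa)\Phi(\theta_t-\eta g_t,s')+\kappa\Phi_{p(t+1)}-\tfrac\kappa2V_{t+1}.\tag{A.2}$$

*Summation.* We have $\Phi_0\le2\tau W=2R^2$ and $n\eta^2G^2=R^2$. Thus (A.1), (A.2) and Lemma A.1 imply

$$\mathbb E\Phi_n+\eta\sum_t\omega_t\mathbb E\langle\bar g_t,m_t\rangle\le3R^2-\frac{\mathcal V}{8L}.$$

Lemma A.1 also gives $\theta_n=-\eta\sum_t\omega_tg_t$. Moreover, $\Phi_n\ge\phi(\theta_n)\ge S(\theta_n)-R^2/2$. By subadditivity of $S$,

$$\eta\,\mathbb E\,\mathrm{Reg}\le\frac72R^2-\frac{\mathcal V}{8L}+\eta\,\mathbb ES\Big(\sum_t\omega_t(h_t-\bar g_t)\Big)+\eta\,\mathbb ES\Big(\sum_t\omega_t\xi_t\Big).$$

The third term is at most $\eta RG\sqrt n=R^2$, by orthogonality of martingale differences. Iterated conditioning shows that $\sum_t\omega_t\xi_t$ is $\sigma\sqrt{n/b}$-subgaussian. By Lemma 1, the last term is at most $c_0\eta\sigma W\sqrt{n/b}\le R^2$. ∎

### A.2 Proof of Proposition 2

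For $j\ge1$, let $\varepsilon_j$ be the sample average in step 2 of Algorithm 1, evaluated with exact projections, minus its mean $m_j-m_{p(j)}$. Define $\varepsilon_0$ in the same way, subtracting $m_0$.

The points $\theta_j$ and $\theta_{p(j)}$ are determined before the vectors $\zeta_{j,i}$ are drawn. Hence the $\varepsilon_j$ are martingale differences, with

$$\mathbb E\|\varepsilon_0\|^2\le\frac{R^2}{Ln},\qquad \mathbb E\|\varepsilon_j\|^2\le\frac{\mathbb EV_j}{L\nu(j)}.$$

Let $\mathcal A(t)=\{t,p(t),p(p(t)),\dots,0\}$. For $t<n$, this set has at most $L$ nonzero elements. Telescoping gives

$$\Big\|\hat m_t-m_t-\sum_{j\in\mathcal A(t)}\varepsilon_j\Big\|\le(2L+1)\delta\le\frac{3R}{\sqrt n}.$$

An index $j$ belongs to $\mathcal A(t)$ exactly when $j\le t<j+\nu(j)$. Therefore

$$\sum_{t=0}^{n-1}\mathbb E\Big\|\sum_{j\in\mathcal A(t)}\varepsilon_j\Big\|^2=\sum_{j=0}^{n-1}\nu(j)\,\mathbb E\|\varepsilon_j\|^2\le\frac{R^2+\mathcal V}L.$$

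Since $m_t\in\mathcal Z\subseteq\overline{\mathcal Z}$, we have $\|v_t-m_t\|\le\|\hat m_t-m_t\|$. By Cauchy–Schwarz,

$$\sum_t\mathbb E\|v_t-m_t\|\le3R\sqrt n+\sqrt{n(R^2+\mathcal V)/L}\le4R\sqrt n+\sqrt{n\mathcal V/L}.\qquad∎$$

### A.3 Proof of Proposition 3

Abbreviate $\phi_P=\phi_P(q)$, and define $k_r=(\Psi_r(K)-\phi_K)/r^2$.

**Lemma A.2.** For every nonempty compact convex $P\subseteq K$ and $r>0$:

(i) $\phi_P\le\Psi_r(P)\le\Psi_r(K)$;

(ii) $\Psi_r(P)\le\frac12\phi_P+\frac12\Psi_{2r}(P)$;

(iii) $0\le k_r\le W/r$.

*Proof.* Let $a=\operatorname{PO}_P(q)$ and

$$\psi(u)=S_P(q-a+u)-S_P(q-a)-\langle a,u\rangle.$$

This function is convex and nonnegative, and $\psi(0)=0$. Since $H_P(q-a+u)=\phi_P+\frac12\|u\|^2+\psi(u)$,

$$\Psi_r(P)=\phi_P-r^2\log\mathbb Ee^{-\psi(r\zeta)/r^2}.$$

Together with $H_P\le H_K$, this proves (i). Convexity gives $\psi(r\zeta)\le\frac12\psi(2r\zeta)$, so

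$$\mathbb Ee^{-\psi(r\zeta)/r^2}\ge\left(\mathbb Ee^{-\psi(2r\zeta)/(4r^2)}\right)^2.$$

This proves (ii). For $P=K$, Jensen's inequality and subadditivity give $r^2k_r\le\mathbb E\psi(r\zeta)\le rw(K)$, which proves (iii). ∎

For a perturbed input, the bound in (iii) improves substantially.

**Lemma A.3.** If $q$ is Gaussian with covariance $s^2\mathrm{Id}$ and $0<r\le R$, then

$$\mathbb Ek_r\le1+\left(1+2\log\frac Rr\right)\frac Ws.$$

*Proof.* The Jacobian $D$ of $\operatorname{PO}_K$ exists almost everywhere and is symmetric, with $0\preceq D\preceq\mathrm{Id}$. For any fixed $u$ and $\rho>0$, Gaussian integration by parts gives

$$\rho\,\mathbb E\operatorname{tr}D(u+\rho\zeta)=\mathbb E\langle\zeta,\operatorname{PO}_K(u+\rho\zeta)\rangle\le W.\tag{A.3}$$

First fix $q$. Put $\lambda=r^2/R^2$ and

$$a=\operatorname{PO}_K(q+r\zeta),\qquad U(\zeta)=q+r\zeta-(1-\lambda)a.$$

The map $U$ is Lipschitz and strongly monotone, hence injective. Changing variables in the integral defining $\Psi_r(K)$ and applying Jensen's inequality gives

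$$\Psi_r(K)\le\mathbb E\left[H_K(U(\zeta))-\tfrac{r^2}2\|\zeta\|^2-r^2\log\det\big(\mathrm{Id}-(1-\lambda)D(q+r\zeta)\big)\right].\tag{A.4}$$

The optimality condition for the projection and subadditivity give

$$S_K(U(\zeta))\le\langle q+r\zeta-a,a\rangle+\lambda R^2.$$

Expanding the square gives

$$\tfrac12\|q-U(\zeta)\|^2\le\tfrac{r^2}2\|\zeta\|^2-(1-\lambda)r\langle\zeta,a\rangle+\tfrac12\|a\|^2.$$

Since $\langle q,a\rangle-\frac12\|a\|^2\le\phi_K$, adding these yields

$$H_K(U(\zeta))-\tfrac{r^2}2\|\zeta\|^2\le\phi_K+\lambda R^2+\lambda r\langle\zeta,a\rangle.$$

By convexity, $-\log(1-(1-\lambda)t)\le t\log(1/\lambda)$ for $t\in[0,1]$. Apply this to the eigenvalues of $D$ in (A.4), and use the identity in (A.3). We obtain

$$k_r\le1+\big(\lambda+\log(1/\lambda)\big)\,\mathbb E_\zeta\operatorname{tr}D(q+r\zeta).$$

Now average over $q$ and apply (A.3) with $\rho=\sqrt{s^2+r^2}$. ∎

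*Proof of Proposition 3.* We use Grünbaum's inequality for log-concave densities [23]: a halfspace containing the centroid has probability at least $1/e$.

*Progress of one cut.* Suppose the stopping test fails, and let $P'=\operatorname{conv}(P\cup\{a\})$. For every $u$,

$$H_{P'}(u)\ge H_K(\mu)+\langle a+\mu-q,u-\mu\rangle+\tfrac12\|u-\mu\|^2.$$

Choose a halfspace with $\mu$ on its boundary on which the linear term is nonnegative. Use this inequality on that halfspace, and use $H_{P'}\ge H_P$ on its complement. Then

$$\begin{aligned}
e^{-\Psi_r(P')/r^2}&\le\tfrac12e^{-H_K(\mu)/r^2}+(1-e^{-1})e^{-\Psi_r(P)/r^2}\\
&\le\left(\tfrac12e^{-2}+1-e^{-1}\right)e^{-\Psi_r(P)/r^2}.
\end{aligned}$$

The factor in parentheses is below $e^{-1/3}$. Each failed test therefore raises $\Psi_r(P)$ by at least $r^2/3$. By Lemma A.2(i), every phase ends.

*Accuracy.* At the end of a phase, Lemma A.2 gives

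$$\phi_K\le H_K(\mu)\le\tfrac12\phi_P+\tfrac12(\phi_K+4r^2k_{2r})+2r^2.$$

Since $r\le W/2$, it follows that

$$\phi_K-\phi_P\le4r^2(k_{2r}+1)\le4rW.\tag{A.5}$$

By strong concavity of $\langle q,\cdot\rangle-\frac12\|\cdot\|^2$,

$$\|\operatorname{PO}_P(q)-\operatorname{PO}_K(q)\|^2\le2(\phi_K-\phi_P)\le8rW.$$

In the last phase this is at most $\delta^2$.

*Number of calls.* Initially $\phi_K-\phi_P\le R^2/2$, so the first phase makes at most $1+3(k_{R/2}+2)$ calls. At the start of a later phase, (A.5) for the preceding phase gives

$$\Psi_r(K)-\Psi_r(P)\le r^2(k_r+16k_{4r}+16),\qquad 4r\le R.$$

That phase makes at most $1+3(k_r+16k_{4r}+16)$ calls. Apply Lemma A.3 and sum over the phases. ∎

### A.4 Proof of Theorem 1

The output is a convex combination of points of $\mathcal Z$, so it is feasible. Let $\bar v=\bar\omega^{-1}\sum_t\omega_tv_t$ and $Q=\sum_t\|v_t-m_t\|$. The subgradient inequalities, convex-concavity and $\|\bar g_t\|\le G$ give

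$$\bar\omega\,\mathcal E(\bar v)\le\max_{z\in\mathcal Z}\sum_t\omega_t\langle\bar g_t,v_t-z\rangle\le\mathrm{Reg}+GQ.$$

The vectors $\operatorname{PO}_{\mathcal Z}(\theta_t+s_t\zeta_{t,1})-m_t$ are martingale differences with second moment at most $R^2$. Therefore

$$\bar\omega\,\mathbb E\|\bar z-\bar v\|\le R\sqrt n+n\delta+\mathbb EQ\le2R\sqrt n+\mathbb EQ.$$

The function $\mathcal E$ is $2G$-Lipschitz on $\overline{\mathcal Z}$. Propositions 1 and 2 now yield

$$\begin{aligned}
\eta\bar\omega\,\mathsf{Gap}(\bar z)&\le\eta\,\mathbb E\,\mathrm{Reg}+3\eta G\,\mathbb EQ+4R^2\\
&\le22R^2+3R\sqrt{\mathcal V/L}-\frac{\mathcal V}{8L}\ \le\ 40R^2.
\end{aligned}$$

Since $\bar\omega\ge n/4$, the gap is at most $160GR/\sqrt n$.

Let $n$ be the smallest power of two that is at least $160^2\Lambda$. The number of samples is $nb$, which has the stated order. The number of approximate projections is at most

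$$2\sum_{t=0}^{n-1}B_t=2L(n+Ln/2)=O(nL^2).$$

Suppose $W^2/R^2\le n$. Conditional on the earlier iterations, each projection input is Gaussian with covariance $s^2\mathrm{Id}$ for some $s\ge R^2/W$. Also $\log(8RW/\delta^2)=O(L)$. By Proposition 3, each projection costs $O(L^2W^2/R^2)$ expected LMO calls.

Suppose instead that $W^2/R^2>n$. After $j\ge1$ Frank–Wolfe steps, the objective error is at most $8R^2/(j+2)$ [24, Theorem 1]. By strong convexity, $O(R^2/\delta^2)=O(nL^2)$ calls give distance $\delta$.

The total is $O(n\min\{W^2/R^2,n\}L^4)$ in both cases. Each factor of $\mathcal Z$ has radius at most $R$ and width at most $W$, so the same count applies to the hybrid configurations. ∎

### A.5 Proof of Theorem 2

The notation introduced here is local to this subsection. Rescale so that $G=R=2$. Noise of a smaller level is admissible, so we may replace $\sigma$ by $\min\{\sigma,2\}$.

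We take $\mathcal Y=\overline{\mathcal Y}=\{0\}$ and let $\overline{\mathcal X}$ be the ball of radius $2$ in $\mathbb R^d$. For PO-LMO, exchange the factors and negate the payoff. Set

$$m=\lfloor(32\epsilon)^{-2}\rfloor,\qquad \beta=m^{-1/2},\qquad J=\left\lfloor\min\left\{\frac{W^2}{32\log m},\frac m2\right\}\right\rfloor,$$

$$\Delta=\frac\beta{8J},\qquad \gamma=\frac\Delta{m+3}.$$

For large $C$, we have $m\ge64$, $J\ge1$, $m=\Theta(\Lambda)$, $\beta\ge32\epsilon$ and $\gamma\ge m^{-5/2}/5$. It therefore suffices to rule out an algorithm with gap at most $\epsilon$ and

$$N\le Jm/8,\qquad T\le\sigma^2\gamma^2d/200.\tag{A.6}$$

**Step 1: A random instance.** For $k\in[J]$, put

$$M_k=m^{3(J-k+1)},\qquad r_k=\sqrt{1-k\beta^2}\ge1/\sqrt2.$$

The total $M=\sum_kM_k$ satisfies $\log M\le4J\log m$. Draw independent vectors $e_k$ and $u_{k,i}$, for $k\in[J]$ and $i\in[M_k]$, from $\mathcal N(0,\mathrm{Id}/d)$.

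The atoms of layer $k$ are

$$a_{k,i}=\beta(e_1+\dots+e_k)+r_ku_{k,i},$$

and $\mathcal X$ is the convex hull of all atoms. For $I\subseteq[M_k]$ with $|I|\le m$, define the slope

$$g_{k,I}=-e_k+\frac\beta{r_k}\sum_{i\in I}u_{k,i}.$$

The objective is

$$f(x)=\max_{k,I}\left\{\langle g_{k,I},x\rangle-k\Delta-|I|\gamma\right\}.$$

The LMO returns the lexicographically smallest minimizing atom. The subgradient oracle returns the lexicographically smallest active slope plus fresh noise $\sigma\zeta$. Both rules compare the vectors themselves and do not use their labels.

Let $E_1$ be the event that the Gram matrix of the $M+J$ Gaussian vectors is entrywise within $m^{-2}$ of the identity. By Bernstein's inequality, for a universal $c'>0$,

$$\Pr(E_1^c)\le2(M+J)^2e^{-c'd/m^4}\le1/8.$$

On $E_1$, the inner product of two linear combinations with coefficient vectors $\alpha,\alpha'$ differs from $\langle\alpha,\alpha'\rangle$ by at most $\|\alpha\|_1\|\alpha'\|_1/m^2$. For an atom, $\|\alpha\|^2=1$ and $\|\alpha\|_1\le\sqrt m$. For a slope, $\|\alpha\|^2\le3$ and $\|\alpha\|_1\le2\sqrt m$. Hence all atoms and slopes have norm at most $2$, and

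$$w(\mathcal X)\le2\sqrt{2\log M}\le W.$$

Thus the instance is admissible on $E_1$.

Let $x^\circ$ be the average of layer $J$. On $E_1$, every slope satisfies

$$\langle g_{k,I},x^\circ\rangle\le-\beta+\frac{\beta m}{M_J}+\frac2m\le-\frac\beta2.$$

Consequently,

$$\min_{\mathcal X}f\le-\beta/2.\tag{A.7}$$

**Step 2: A restricted run.** Truncate the algorithm so that it outputs $0$ if it attempts more than $Jm$ LMO calls. Extend its decision rules to arbitrary transcripts, with at most $T$ samples and with all subgradient queries and outputs in $\overline{\mathcal X}$.

After $j$ LMO calls, define the *level* to be $\max\{1,\lceil j/m\rceil\}$. Let $A_l\subseteq[M_l]$ be the set of indices returned so far from layer $l$. The *restricted run* uses the following modified oracles.

- The $j$-th LMO call minimizes only over layers $1,\dots,\lceil j/m\rceil$.
- A subgradient query at level $k$ uses only the pieces $(l,I)$ of $f$ with $l\le k$ and $I\subseteq A_l$. If the selected slope has norm above $2$, it is replaced by $0$ before noise is added.

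At level $k$, we have $|A_k|\le m$, and $A_l=\varnothing$ for $l>k$. The next two steps show that these restrictions rarely change any answer.

**Step 3: LMO calls do not skip layers.** Let $E_2$ be the event that every LMO answer in the restricted run equals the true LMO's answer to the same direction.

Fix $k<J$ and an atom $a'$ in a later layer. Up to and including call $km$, the restricted run depends only on $e_1,\dots,e_k$, the first $k$ layers, the oracle noise and the algorithm's seed. The vector

$$u'=\frac{a'-\beta(e_1+\dots+e_k)}{r_k}$$

is independent of all these. It has law $\mathcal N(0,\mathrm{Id}/d)$, because $(l-k)\beta^2+r_l^2=r_k^2$ for $l>k$.

Consider the restricted run through call $km$ with $u'$ added to layer $k$. It agrees with the original run until it first returns $a'$. Therefore, if $a'$ beats the original answer at one of the calls $(k-1)m+1,\dots,km$, including by tie-breaking, the augmented run returns $a'$.

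The augmented run treats its $M_k+1$ layer-$k$ atoms symmetrically and returns at most $m$ of them. By exchangeability, it returns $a'$ with probability at most $m/(M_k+1)$. There are at most $2M_k/m^3$ atoms in later layers. A union bound over these atoms and over $k$ gives

$$\Pr(E_2^c)\le2J/m^2\le1/8.$$

**Step 4: Samples do not reveal hidden directions.** At level $k$, call the following vectors the *test vectors*:

$$g_{k,A_k},\qquad e_l\quad(l>k),\qquad u_{l,i}\quad(l\in[J],\ i\notin A_l).$$

There are at most $M+J$ of them. Let $E_3$ be the event that every subgradient query $x$ of the restricted run, and its output, satisfies

$$|\langle v,x\rangle|\le\gamma\quad\text{for every current test vector }v.\tag{A.8}$$

Fix a sequence of $Jm$ atom labels whose $j$-th entry lies in a layer at most $\lceil j/m\rceil$. Its *forced run* answers LMO calls by these atoms, regardless of the directions, and answers subgradient queries as in Step 2. Its *null run* gives the same LMO answers, but returns pure noise at every subgradient query.

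Consider the null run after a fixed number of LMO calls. Every current test vector is independent of the atoms returned so far. This is immediate for $e_l$ and $u_{l,i}$. The coefficient vector of $g_{k,A_k}$ has support disjoint from those of the atoms in earlier layers. Its inner product with the coefficient vector of a returned layer-$k$ atom is

$$-\beta+\frac\beta{r_k}\,r_k=0.$$

Joint Gaussianity then gives independence.

In the null run, the algorithm's decisions depend only on the returned atoms and on independent randomness. Conditional on its history, each $\langle v,x\rangle$ in (A.8) is therefore a centered Gaussian with variance at most $12/d$. The null run violates (A.8) with probability at most

$$p_0=2(T+1)(M+J)e^{-\gamma^2d/24}.$$

We now compare the joint laws of the instance, seed and answers in the forced and null runs. Write $h_t$ for the slope selected at sample $t$ and $o_t$ for the observed answer. The likelihood ratio is

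$$\mathcal L=\prod_t\exp\left(\frac{\langle h_t,o_t\rangle}{\sigma^2}-\frac{\|h_t\|^2}{2\sigma^2}\right).$$

Each $h_t$ is determined by the instance and the past, and $\|h_t\|\le2$. Iterated conditioning gives $\mathbb E_{\rm null}\mathcal L^2\le e^{4T/\sigma^2}$. By Cauchy–Schwarz, the forced run violates (A.8) with probability at most $(e^{4T/\sigma^2}p_0)^{1/2}$.

For every realization, the restricted run coincides with one of the at most $M^{Jm}$ forced runs. Using (A.6), which also implies $T\le d$, we obtain

$$\Pr(E_3^c)\le M^{Jm}\sqrt{4d(M+J)}\;e^{-\gamma^2d/100}\le1/8.$$

The last inequality holds for large $C$, because $Jm\log M\le m^3\log m$, $\gamma^2d\ge d/(25m^5)$ and $d\ge C\Lambda^9$.

**Step 5: Conclusion.** Suppose $x$ satisfies (A.8) at level $k$. The piece $(k,A_k)$ shows that

$$f(x)\ge-k\Delta-(m+1)\gamma\ge-(J+1)\Delta\ge-\beta/4.\tag{A.9}$$

Removing an index $i\notin A_l$ from a piece $(l,I)$ increases its value by at least $\gamma(1-\beta/r_l)>0$. Hence every active piece has $I\subseteq A_l$. For $l>k$ this leaves only $I=\varnothing$, whose value is at most

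$$\gamma-(k+1)\Delta=-k\Delta-(m+2)\gamma.$$

By (A.9), that piece is inactive. Thus all active pieces of $f$ at $x$ are available to the restricted oracle.

By induction over the calls, the restricted run equals the true truncated run on $E_1\cap E_2\cap E_3$. This event has probability at least $5/8$. On it, (A.7) and (A.9) show that the original algorithm either makes more than $Jm$ LMO calls or has error at least $\beta/4$.

On every admissible instance, Markov's inequality bounds the probabilities of these two outcomes by $N/(Jm)\le1/8$ and $4\epsilon/\beta\le1/8$. This is a contradiction. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Every feasible point has gap at most $4GR$, and one LMO call suffices to obtain such a point. For a large universal constant $C_1$, put

$$\epsilon=C_1\frac{GR+\sigma W}{\sqrt T}+C_1\log^2(2N)\min\left\{\frac{GW}{\sqrt N},\frac{GR}{N^{1/4}}\right\}.$$

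Then $\Lambda\le N$. If $\epsilon\le GR$, Theorem 1 reaches gap $\epsilon$ within both budgets.

*The LMO term.* Since $\mathsf R$ is nonincreasing in $N$, we may assume that $N$ exceeds a universal constant. With $c,C$ from Theorem 2 and a small universal $c_1>0$, put

$$R'=\frac R{\sqrt{2C\log N}},\qquad \epsilon=c_1\min\left\{\frac{GW}{\sqrt{N\log N}},\frac{GR'}{N^{1/4}}\right\},\qquad \Lambda'=\left(\frac{GR'}\epsilon\right)^2.$$

Then $\sqrt N/c_1^2\le\Lambda'\le N/c_1^2$. For large $N$, this gives $\Lambda'\ge C$ and $\log\Lambda'\le2\log N$, so $W^2\ge CR'^2\log\Lambda'$. Moreover,

$$c\Lambda'\min\left\{\frac{W^2}{R'^2\log\Lambda'},\Lambda'\right\}\ge c\min\left\{\frac N{2c_1^2},\frac N{c_1^4}\right\}>N.$$

Apply Theorem 2 with radius $R'$ and with $d$ so large that its second alternative also fails. This gives $\mathsf R(T,N)\ge\epsilon$.

*The sample term.* We use the classical hypercube argument. Let $k=\lfloor W^2/R^2\rfloor$ and $\mathcal X=[-R/\sqrt k,R/\sqrt k]^k$. This set has radius $R$ and width at most $W$. Take $\mathcal Y=\{0\}$, exchanging the factors if necessary. For a uniformly random $\varsigma\in\{\pm1\}^k$, let

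$$f(x)=\alpha\langle\varsigma,x\rangle,\qquad \alpha=\min\{\sigma/\sqrt T,\ G/\sqrt k\},$$

and let the oracle return $\alpha\varsigma+\sigma\zeta$.

From $T$ samples, any test of a sign $\varsigma_i$ errs with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Hence the output satisfies $\varsigma_ix_i\ge0$ with probability at least $1/7$. Each such coordinate contributes at least $\alpha R/\sqrt k$ to the gap, so

$$\mathsf R(T,N)\ge\frac{\alpha R\sqrt k}7\ge\frac1{10}\min\left\{\frac{\sigma W}{\sqrt T},GR\right\}.$$

Finally, repeat the argument with $k=1$, $\xi=0$, $\alpha=G/(2\sqrt T)$ and $h=\alpha\varsigma+(G/2)\zeta$. This gives $\mathsf R(T,N)\ge GR/(14\sqrt T)$. Taking the largest of the three lower bounds proves the theorem. ∎

## B Implementation Details

Our bounds count oracle calls and assume exact internal computation. Algorithm 2 computes a centroid, a normalizing constant and a projection for the hull $P$ of its stored atoms. None of these uses an oracle. The density proportional to $e^{-H_P/r^2}$ is the product of a log-concave density on $\operatorname{span}(P)$ and a Gaussian on its orthogonal complement. The integrals therefore have dimension at most the number of stored atoms.

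Unlike the methods of [1], Algorithm 1 has inner loops and needs the target accuracy in advance. We make no claim about its running time in practice.
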